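# On Sharp Thresholds for the Small Mean Field Effect in Mean Field Games with Controlled Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the mean field effect may be in the convex mean field games of Bensoussan, Huang, Tang and Yam. The dynamics are linear and independent of the distribution, and the diffusion may be controlled and degenerate. To each system we attach two gains. Every game has an equilibrium if the first gain is below one, and exactly one if the second is below one. Conversely, if the first or the second gain exceeds one, we construct a game with no equilibrium or with two equilibria, respectively. These examples add state coordinates with arbitrarily small linear coefficients and an arbitrarily short delay. The second construction also requires that $D_xf$ may depend on the distribution whenever $D_vf$ may, where $f$ is the running cost. Under the same proviso, and with norm bounds on the coefficients, the critical horizon for uniqueness is an explicit integral, which can vanish when the diffusion is controlled. The constant $1/8$ in the small mean field effect condition can be replaced by $1/16$ and by nothing smaller. For terminal interaction and state-independent dynamics with controlled drift and diffusion, we also compute the critical horizon for existence, which is strictly larger.

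**Keywords:** Mean field games; Forward-backward stochastic differential equations; Small mean field effect; Displacement quasi-monotonicity; Controlled diffusion; Counterexamples.

**Mathematics Subject Classification (2020):** 49N80; 60H30; 93E20.

## 1 Introduction

Mean field games (MFGs) go back to Lasry–Lions [13] and Huang–Malhamé–Caines [10]. On a long horizon, their well-posedness usually rests on monotonicity or on smallness of the interaction. For displacement monotonicity, we refer to Ahuja [1], Ahuja–Ren–Yang [2] and Gangbo–Mészáros–Mou–Zhang [8]. For the small mean field effect, we refer to Bensoussan–Tai–Wong–Yam [6]. For linear-quadratic games and examples of ill-posedness, see Bensoussan–Sung–Yam–Yung [5], Lacker [12] and Bardi–Fischer [3].

Our starting point is the work of Bensoussan–Huang–Tang–Yam [4]. Given a flow $(m_t)$ in $\mathcal P_2(\mathbb R^n)$, an agent solves

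$$
\left\{\begin{aligned}
&\inf_v\ \mathbb E\Big[\int_0^T f(t,X_t,m_t,v_t)\,dt+g(X_T,m_T)\Big],\\
&dX_t=(b_0+b_1X_t+b_2v_t)\,dt+(\sigma_0+\sigma_1X_t+\sigma_2v_t)\,dB_t,\qquad X_0=\xi .
\end{aligned}\right.\tag{1.1}
$$

An *equilibrium* is an optimal control whose state satisfies $\mathcal L(X_t)=m_t$ for all $t$. For convex costs, the maximum principle identifies equilibria with solutions of the forward-backward stochastic differential equations (FBSDEs) formed by the state equation and

$$
\left\{\begin{aligned}
&-dP_t=\big[b_1^\top P_t+\sigma_1^*Q_t+D_xf(t,X_t,\mathcal L(X_t),v_t)\big]dt-Q_t\,dB_t,\quad P_T=D_xg(X_T,\mathcal L(X_T)),\\
&b_2^\top P_t+\sigma_2^*Q_t+D_vf(t,X_t,\mathcal L(X_t),v_t)=0 .
\end{aligned}\right.\tag{1.2}
$$

Let $\lambda_x,\lambda_v$ be the convexity constants of $f$, and let $L_x,L_v,L_g$ be the Lipschitz constants of $D_xf,D_vf,D_xg$ in the distribution. For displacement monotone $g$, global well-posedness is proved in [4] when

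$$\lambda_x\ge \frac{L_x}{2}+\frac{L_v^2}{8\lambda_v},\tag{1.3}$$

and it is noted there that $1/8$ is not optimal. That article also treats a running cost split into two parts, sketches a condition for non-monotone $g$, and asserts unique solvability on short horizons without monotonicity. We ask where each of these statements stops being true.

We call $\Sigma=(b_1,b_2,\sigma_1,\sigma_2)$ a *system*. For a control $v$, let $x$ solve the homogeneous equation

$$dx_t=(b_1x_t+b_2v_t)\,dt+(\sigma_1x_t+\sigma_2v_t)\,dB_t,\qquad x_0=0,\tag{1.4}$$

and put

$$
\begin{aligned}
\mathcal D(v)&:=2\int_0^T\big(\lambda_x\|x_t\|_2^2+\lambda_v\|v_t\|_2^2\big)dt,\\
\mathcal N_{\rm ex}(v)&:=\int_0^T\|x_t\|_2\big(L_x|\mathbb Ex_t|+L_v|\mathbb Ev_t|\big)dt+L_g\|x_T\|_2\,|\mathbb Ex_T|,\\
\mathcal N_{\rm un}(v)&:=\int_0^T\|x_t\|_2\big(L_x\mathbb E|x_t|+L_v\mathbb E|v_t|\big)dt+L_g\|x_T\|_2\,\mathbb E|x_T| .
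\end{aligned}
$$

The two *gains* of $\Sigma$ are

$$\mathcal G_{\rm ex}:=\sup_{v\ne0}\frac{\mathcal N_{\rm ex}(v)}{\mathcal D(v)}\ \le\ \mathcal G_{\rm un}:=\sup_{v\ne0}\frac{\mathcal N_{\rm un}(v)}{\mathcal D(v)} .$$

Our main result (Theorems 3.1 and 3.3) is that $\mathcal G_{\rm ex}=1$ is the threshold for existence and $\mathcal G_{\rm un}=1$ is the threshold for uniqueness. The counterexamples live on arbitrarily small extensions of $\Sigma$, and those to uniqueness assume $L_x>0$ or $L_v=0$. Their Lipschitz constants in $(x,v)$ are finite but not prescribed. We do not decide the case of a gain equal to one, and we do not treat the nonlinear drifts or the mean field type control problems of [4].

We then evaluate the thresholds under norm bounds on $\Sigma$. The sharp form of (1.3) has $16$ in place of $8$. Under the restriction just mentioned, the critical horizon for uniqueness is the integral (4.2). Existence fails beyond the same horizon when the noise is additive. With a controlled diffusion the two horizons can differ, and linear-quadratic games need not attain either (Theorem 5.1). Finally, a single scalar game has two equilibria on every horizon, so the short-time uniqueness asserted in [4] needs an extra hypothesis.

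The closest earlier result on the horizon is due to Jackson–Tangpi [11]. They trade semi-monotonicity against $T$ for constant volatility, but require monotonicity for affine dynamics with controlled volatility. The idea that convexity reduces an a priori bound to a bound on means underlies the weak mean reverting condition of Carmona–Delarue [7]. Lacker's existence theorem [12] allows controlled volatility, but its cost grows faster in the control than in the state. Our converse is in the spirit of the converse small gain theorems of robust control; see Shamma [15]. The difficulty here is that the destabilizing term must be the gradient of a convex cost and may observe the population only through its law.

Section 2 contains the assumptions and the lemma behind the counterexamples. Section 3 establishes the two thresholds. Section 4 gives the optimal constants, and Section 5 shows the effect of a controlled diffusion.

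### 1.1 Notations

The filtration $(\mathscr F_t)$ is generated by a finite-dimensional Brownian motion $B$ and an independent $\sigma$-field $\mathscr F_0$, and is augmented. Unused components may be added to $B$ without affecting any example. We write $\mathbb F^\tau$ for the filtration of the increments of $B$ after time $\tau$.

Controls belong to the Hilbert space $\mathcal H$ of square-integrable progressively measurable $\mathbb R^d$-valued processes, with norm $\|\cdot\|$. The norm of $L^2(\mathbb P)$ is $\|\cdot\|_2$. Diffusion matrices carry the Frobenius norm, and the coefficients of $\Sigma$ carry operator norms. Solutions of (1.4) satisfy $\mathbb E\sup_t|x_t|^2\le C\|v\|^2$.

To treat the two costs together, we set $\nu:=dt+\delta_T$ on $[0,T]$, $v_T:=0$, $z:=(x,v)$ and $Z:=(X,v)$. We let $F(t,z,m)$ equal $f(t,x,m,v)$ for $t<T$ and $g(x,m)$ for $t=T$. Its gradient in $z$ is $DF$.

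## 2 Best Responses on Hilbert Space

### 2.1 First order condition

The following assumptions hold throughout.

**(A1)** The coefficients $b_i,\sigma_i$ ($i=0,1,2$) are bounded measurable functions of time, and $\xi\in L^2(\mathscr F_0)$.

**(A2)** The costs $f,g$ have quadratic growth. The derivatives $D_xf,D_vf,D_xg$ are continuous, and are Lipschitz in $(x,m,v)$ uniformly in time, with the metric $W_2$ on measures.

**Condition 2.1 (Convexity and size of the mean field effect).** There are constants $\lambda_v>0$ and $\lambda_x,L_x,L_v,L_g\ge0$ with the following properties. The function $f-\lambda_x|x|^2-\lambda_v|v|^2$ is convex in $(x,v)$, and $g$ is convex in $x$. The maps $D_xf,D_vf,D_xg$ are Lipschitz in $m$ with constants $L_x,L_v,L_g$, respectively.

For $f$, this is [4, Condition 3.2] without the inequality (1.3). Once these five constants and $T$ are fixed, a *game over $\Sigma$* is any choice of $(b_0,\sigma_0,\xi,f,g)$ satisfying (A1), (A2) and Condition 2.1.

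Let $m$ be a measurable flow with $\int W_2^2(m_t,\delta_0)\,d\nu<\infty$. The cost in (1.1) is strongly convex on $\mathcal H$. Its unique minimizer, the *best response*, is characterized by

$$\mathbb E\int DF(t,Z_t,m_t)\cdot \tilde z_t\,\nu(dt)=0\quad\text{for every solution }\tilde z=(\tilde x,\tilde v)\text{ of (1.4)}.\tag{2.1}$$

If $v,v'$ are the best responses to $m,m'$, convexity and (2.1) give

$$
\begin{aligned}
\mathcal D(v'-v)&\le\mathbb E\int\big[DF(t,Z',m')-DF(t,Z,m')\big]\cdot(Z'-Z)\,d\nu\\
&=\mathbb E\int\big[DF(t,Z,m)-DF(t,Z,m')\big]\cdot(Z'-Z)\,d\nu .
\end{aligned}\tag{2.2}
$$

### 2.2 Seeded controls

A large convex penalty can confine the best response to multiples of a prescribed trajectory, without changing any constant in Condition 2.1.

**Definition 2.1.** A control $v^*$, with state $x^*$ given by (1.4), is *seeded* at $\tau\in(0,T)$ if:

1. on $[0,\tau]$, equation (1.4) reads $dx_t=\mathbf 1_{[0,\tau/2]}(t)\,\mathsf b\,v_t^1\,dt$, where $\mathsf b\in\mathbb R^n$ and $v^1$ is the first coordinate of $v$;
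2. $v^*$ is deterministic on $[0,\tau]$, and $x^*_\tau\ne0$;
3. $v_t^*=K_tx_t^*$ on $(\tau,T]$ for a bounded measurable deterministic matrix $K$.

Then $r_t:=\|x_t^*\|_2$ is continuous, and it is positive on $[\tau,T]$. For $\eta\ge0$, put

$$\mathcal D_\eta(v):=\mathcal D(v)+\eta\,\mathbb E\int|z|^2d\nu,\qquad \Lambda(v):=\mathbb E\int_\tau^T|v_t-K_tx_t|^2dt .$$

**Lemma 2.1.** *Let $v^*$ be seeded at $\tau$, and let $\eta\ge0$. There are $\omega\ge1/\mathcal D_\eta(v^*)$ and $C$ with the following property. Let $\psi\in L^2(\nu\otimes\mathbb P)$ be $\mathbb F^\tau$-adapted, let $\mathcal I(v):=\mathbb E\int_{(\tau,T]}\psi\cdot z\,d\nu$, and let $v^N$ minimize $\frac12\mathcal D_\eta+\frac N2\Lambda-\mathcal I$, where $N>0$. Then*

$$\sup_{\tau\le t\le T}\Big|\,\|x_t^N\|_2-\omega\,|\mathcal I(v^*)|\,r_t\Big|\le CN^{-1/2}\|\psi\|_{L^2(\nu\otimes\mathbb P)} .\tag{2.3}$$

*Proof.* Equip $\mathcal H$ with the equivalent inner product $\mathcal D_\eta(\cdot,\cdot)$, and let $\mathcal H_0:=\ker\Lambda$. For each $v$ we have $x_\tau=\zeta(v)x_\tau^*$, where $\zeta(v)$ is a scalar $\mathscr F_\tau$-measurable variable. If $v\in\mathcal H_0$, then $z=\zeta(v)z^*$ on $(\tau,T]$. Since $(z^*,\psi)$ is independent of $\mathscr F_\tau$,

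$$\mathcal I(v)=\mathbb E[\zeta(v)]\,\mathcal I(v^*),\qquad \|x_t\|_2=\|\zeta(v)\|_2\,r_t\qquad(v\in\mathcal H_0,\ t\ge\tau).$$

Let $\hat v\in\mathcal H_0$ represent the functional $v\mapsto\mathbb E\zeta(v)$ on $\mathcal H_0$, and set $\omega:=\|\zeta(\hat v)\|_2$. By the Cauchy–Schwarz inequality,

$$1=\mathcal D_\eta(\hat v,v^*)^2\le\mathbb E[\zeta(\hat v)]\,\mathcal D_\eta(v^*)\le\omega\,\mathcal D_\eta(v^*).$$

Testing the optimality of $v^N$ against $\mathcal H_0$ shows that its projection on $\mathcal H_0$ is $\mathcal I(v^*)\hat v$. Testing against $v^N$ gives $\mathcal D_\eta(v^N)+N\Lambda(v^N)=\mathcal I(v^N)$, and hence $N\Lambda(v^N)\le C\|\psi\|^2_{L^2}$.

For any $v$, let $v^\circ\in\mathcal H_0$ agree with $v$ on $[0,\tau]$. After $\tau$, the difference of their states solves the closed loop equation with input $v-Kx$. Hence $\|v-v^\circ\|^2\le C\Lambda(v)$. It follows that

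$$\|v^N-\mathcal I(v^*)\hat v\|\le CN^{-1/2}\|\psi\|_{L^2},$$

which implies (2.3). ∎

## 3 Exact Conditions for the Solvability of MFG

### 3.1 Sufficiency

**Theorem 3.1.** *If $\mathcal G_{\rm ex}<1$, every game over $\Sigma$ has an equilibrium. If $\mathcal G_{\rm un}<1$, the equilibrium is unique.*

*Proof.* For two equilibria, $W_2(m_t,m_t')\le\|X'_t-X_t\|_2$. Thus (2.2) gives $\mathcal D(v'-v)\le\mathcal N_{\rm un}(v'-v)$, which proves uniqueness. We prove existence in three steps.

*Step 1: an a priori bound.* Suppose that $v$ is the best response to a flow with $W_2(m_t,\delta_0)\le\|X_t\|_2$. Write $X=X^0+x$, where $X^0$ is the state under the zero control. Test (2.1) with $z=(x,v)$. The Lipschitz continuity of $DF$ and convexity give

$$0\ge\mathbb E\int DF(t,z_t,m_t)\cdot z_t\,d\nu-C\|v\|\ge\mathcal D(v)+\int DF(t,0,m_t)\cdot\mathbb Ez_t\,d\nu-C\|v\| .$$

Only $\mathbb Ez_t$ appears, because $DF(t,0,m_t)$ is deterministic. Compare this vector with $DF(t,0,\delta_0)$ and use $W_2(m_t,\delta_0)\le\|x_t\|_2+C$. We obtain

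$$\mathcal D(v)\le\mathcal N_{\rm ex}(v)+C\|v\|.$$

Since $\mathcal G_{\rm ex}<1$, there is $R$, depending only on the game, such that $\mathbb E\int|X|^2d\nu<R^2$.

*Step 2: uniform integrability.* Consider all best responses to flows with $\int W_2^2(m_t,\delta_0)\,d\nu\le R^2$. Let $\bar Z=(\bar X,\bar v)$ be the optimal pair for the constant flow $\delta_0$, and put $S:=\sup_t|X_t-\bar X_t|^2$. By (2.2), $\|v\|$ and $\mathbb ES$ are uniformly bounded.

For $\alpha\ge1$, define

$$\vartheta:=\inf\{t:|X_t-\bar X_t|^2>\alpha\}\wedge T,\qquad A:=\{\vartheta<T\}=\{S>\alpha\}.$$

Let $\tilde z$ solve (1.4) with $\tilde v=(v-\bar v)\mathbf 1_{(\vartheta,T]}$. After $\vartheta$, the process $\hat x:=X-\bar X-\tilde x$ solves the homogeneous equation with zero control. Therefore

$$\mathbb E\Big[\mathbf 1_A\sup_{t\ge\vartheta}|\hat x_t|^2\Big]\le C\alpha\,\mathbb P(A).$$

The process $\tilde z$ vanishes up to $\vartheta$, and $Z-\tilde z=\bar Z+(\hat x,0)$ afterwards. Convexity and (2.1), applied to both $Z$ and $\bar Z$, yield

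$$\mathcal D(\tilde v)\le\mathbb E\int\big[DF(t,\bar Z,\delta_0)-DF(t,\bar Z+(\hat x,0),m)\big]\cdot\tilde z\,d\nu\le C\sqrt{\alpha\,\mathbb P(A)}\,\|\tilde v\| .$$

Consequently $\mathbb E[S\mathbf 1_A]\le C\alpha\,\mathbb P(A)$. We conclude as in Gehring's lemma [9]. The function $\varphi(\alpha):=\mathbb E(S-\alpha)^+$ satisfies $\varphi\le-C\alpha\varphi'$ almost everywhere on $[1,\infty)$. Hence $\varphi(\alpha)\le\varphi(1)\alpha^{-1/C}$, and the variables $\sup_t|X_t|^2$ are uniformly integrable.

*Step 3: the fixed point.* Let $H:=L^2([0,T],\nu;\mathbb R^n)$. Given $\mu\in\mathcal P_2(H)$, dilate it by the factor $\min\{1,R/W_2(\mu,\delta_0)\}$. Let $m$ be the resulting flow of time marginals, which is defined $\nu$-almost everywhere. Let $\Psi(\mu)$ be the law in $H$ of the optimal state against $m$. By (2.2), $\Psi$ is $W_2$-continuous.

These optimal states satisfy $\mathbb E|X_t-X_s|^2\le\int_s^t\varpi$, where $\int_0^T\varpi\le C$. Hence

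$$\mathbb E\|X\|^2_{W^{1/4,2}(0,T)}+\mathbb E|X_T|^2\le C,$$

and the range of $\Psi$ is tight. Tightness and the uniform integrability of Step 2 pass to mixtures. The closed convex hull of the range is therefore compact for $W_2$, and on it the $W_2$ and weak topologies agree. The Schauder–Tychonoff theorem gives a fixed point. By Step 1 its dilation factor is one, so it is an equilibrium. ∎

**Remark 3.1.** For $T\le1$ we have $|\mathbb Ex_t|+\int_0^T|\mathbb Ev_s|\,ds\le C\sqrt T\|v\|$. Thus $\mathcal G_{\rm ex}\le C\sqrt T$, and equilibria always exist on short horizons. If $b_2=0$ and $L_v=0$, then $\mathcal G_{\rm ex}=0$, and they exist for all $T$, $L_x$ and $L_g$.

### 3.2 Necessity

Let $\mathcal N^\tau_{\rm ex}$ and $\mathcal N^\tau_{\rm un}$ denote $\mathcal N_{\rm ex}$ and $\mathcal N_{\rm un}$ with the time integral restricted to $(\tau,T]$.

**Proposition 3.2.** *Let $v^*$ be seeded at $\tau$.*

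*(i) If $\mathcal N^\tau_{\rm ex}(v^*)>\mathcal D(v^*)$, some game over $\Sigma$ has no equilibrium.*

*(ii) Suppose that $\mathcal N^\tau_{\rm un}(v^*)>\mathcal D(v^*)$, and that $L_x>0$ or $L_v=0$. After adding to $\Sigma$ finitely many coordinates with zero linear coefficients, some game has two equilibria with different flows of laws.*

*Proof.* Approximating $K$ boundedly and almost everywhere changes $v^*$ arbitrarily little in $\mathcal H$. We may thus assume that $K$ is continuous on $[0,T]$ and vanishes on $[0,\tau]$. Take a continuous $\chi\ge0$ equal to $0$ on $[0,\tau/2]$ and to $1$ on $[\tau,T]$. Put

$$F_0(t,z):=\lambda_x|x|^2+\lambda_v|v|^2+\frac N2\chi(t)|v-K_tx|^2\quad(t<T),\qquad F_0(T,z):=0 .$$

In both games below, the state $x$ obeys (1.4), and the interaction vanishes on $[0,\tau]$. On $(\tau/2,\tau]$ the control does not move the state, so the optimal control is zero there. In computing best responses we may therefore replace $\chi$ by $\mathbf 1_{(\tau,T]}$. We write $\operatorname{sgn}a:=a/|a|$, with $\operatorname{sgn}0:=0$.

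(i) Start from

$$h_t=(L_x\operatorname{sgn}\mathbb Ex_t^*,\,L_v\operatorname{sgn}\mathbb Ev_t^*)\quad(\tau<t<T),\qquad h_T=(L_g\operatorname{sgn}\mathbb Ex_T^*,0).$$

Approximate the running part in $L^2(dt)$ by a continuous function on $[0,T]$ which vanishes on $[0,\tau]$ and whose components are bounded by $L_x$ and $L_v$. With $\phi_t:=h_t\cdot\mathbb Ez_t^*$, we retain

$$\int\phi\,d\nu>0,\qquad\int r\phi\,d\nu>\mathcal D(v^*).$$

Define

$$F(t,z,m):=F_0(t,z)-\big(1+W_2(m,\delta_0)\big)\,h_t\cdot z .$$

This cost satisfies (A2) and Condition 2.1. Suppose that it has an equilibrium, and set $\theta_t:=1+\|x_t\|_2$ and $I:=\int\theta\phi\,d\nu$. Lemma 2.1, with $\eta=0$ and $\psi=\theta h$, gives

$$\big|\theta_t-1-\omega|I|r_t\big|\le CN^{-1/2}\sup_{[\tau,T]}\theta,\qquad t\in[\tau,T].$$

For large $N$ this implies $\sup_{[\tau,T]}\theta\le C(1+|I|)$. Integrating against $\phi$, we find

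$$I\ge\int\phi\,d\nu+|I|\,\omega\int r\phi\,d\nu-CN^{-1/2}(1+|I|).$$

Here $\omega\int r\phi\,d\nu>1$, and $C$ depends neither on $N$ nor on the equilibrium. For large $N$ we get $I>|I|$, a contradiction.

(ii) For a partition $\tau=t_0<\dots<t_J=T$, add the uncontrolled coordinates

$$Y^j_t:=B_{t\wedge t_j}-B_{t\wedge t_{j-1}},\qquad 1\le j\le J.$$

They enter the dynamics only through $\sigma_0$. As the partition varies, bounded smooth functions of $(t,Y_t)$ are dense among square-integrable $\mathbb F^\tau$-progressive processes. We use them to approximate $(L_x\operatorname{sgn}x_t^*,L_v\operatorname{sgn}v_t^*)$ and, separately, $(L_g\operatorname{sgn}x^*_T,0)$.

This gives $\eta>0$ and a function $h(t,y)=(h^x,h^v)$, with bounded derivatives and vanishing for $t\le\tau$, such that

$$|h^x|\le(1-\eta)L_x,\quad |h^v|\le L_v\quad(t<T),\qquad |h(T,\cdot)|\le(1-\eta)L_g,$$

and such that $\mathcal I(v^*)>\mathcal D_\eta(v^*)$ for $\psi_t:=r_th(t,Y_t)$. By Lemma 2.1, we can fix $N$ so that

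$$\min_{\tau\le t\le T}\big(\|x_t^N\|_2-r_t\big)>0.\tag{3.1}$$

Let $\pi(a):=a/\sqrt{1+|a|^2/\epsilon_0^2}$ and $\pi(z):=(\pi(x),\pi(v))$. On each factor, $|\pi|\le\epsilon_0$, $|D\pi|\le1$ and $D\pi(0)=\mathrm{Id}$. Define

$$
\begin{aligned}
\theta_t(m)&:=\min\Big\{\delta r_t,\Big(\int|x|^2\,m(dx,dy)\Big)^{1/2}\Big\},\\
F(t,z,y,m)&:=F_0(t,z)+\lambda_x|y|^2+\frac\eta2\big(|z|^2+|y|^2\big)-\theta_t(m)\,h(t,y)\cdot\pi(z).
\end{aligned}
$$

We check Condition 2.1. The function $\theta_t$ is $1$-Lipschitz for $W_2$, and $|D_y(h\cdot\pi)|\le C\epsilon_0$. For small $\epsilon_0$, the margins $\eta L_x$ and $\eta L_g$ absorb this term. If $L_x=0$, then $L_v=0$ and the running part of $h$ vanishes. Likewise $h(T,\cdot)=0$ if $L_g=0$. The three Lipschitz bounds thus hold. With $\epsilon_0$ fixed, the Hessian in $(z,y)$ of the last term of $F$ is $O(\delta)$. For small $\delta$ it is absorbed by the $\eta$-term, which gives the convexity requirements. Assumption (A2) holds as well.

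The zero control is an equilibrium, since it gives $x=0$ and $\theta=0$.

Next, freeze $\theta_t=\delta r_t$ and let $v^\delta$ be the optimal control. For every solution $\tilde z$ of (1.4),

$$(\mathcal D_\eta+N\Lambda)(v^\delta,\tilde v)=\delta\,\mathbb E\int\psi\cdot D\pi(z^\delta)\tilde z\,d\nu .$$

Thus $\|v^\delta\|\le C\delta$. Since $\psi$ is bounded and $D\pi$ is Lipschitz, we also have $\|v^\delta/\delta-v^N\|\le C\delta$. By (3.1), $\|x_t^\delta\|_2\ge\delta r_t$ on $[\tau,T]$ for small $\delta$. Hence $\theta_t(\mathcal L(x_t^\delta,Y_t))=\delta r_t$ there, and $v^\delta$ is a second equilibrium. ∎

It remains to pass from seeded controls to arbitrary ones.

**Definition 3.1.** An *$\varepsilon$-extension* of $\Sigma$ is a system with state $(x,w)$ and the same controls, such that:

1. $x$ obeys (1.4) with the coefficients multiplied by $\mathbf 1_{(\tau,T]}$, for some $\tau\le\varepsilon$;
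2. $w$ obeys an equation of the form (1.4) in $(w,v)$, whose coefficients have norm at most $\varepsilon$.

In such an extension, $x$ is the state of $\Sigma$ under the control $v\mathbf 1_{(\tau,T]}$, and $\|w_t\|_2\le C\varepsilon\|v\|$ for $\varepsilon\le1$. Each gain therefore grows by at most $C\varepsilon$, whatever the dimension of $w$. So the conclusions of Theorem 3.1 hold over all $\varepsilon$-extensions once $\varepsilon$ is small. The next theorem is the converse.

**Theorem 3.3.** *Let $\Sigma$ be any system, and let $\varepsilon>0$.*

*(i) If $\mathcal G_{\rm ex}>1$, some game over an $\varepsilon$-extension of $\Sigma$ has no equilibrium.*

*(ii) If $\mathcal G_{\rm un}>1$, and $L_x>0$ or $L_v=0$, some game over an $\varepsilon$-extension of $\Sigma$ has at least two equilibria.*

*Proof.* Let $\mathcal N$ be the relevant numerator, and take $v$ with $\mathcal N(v)>\mathcal D(v)$. This condition is open in $\mathcal H$. We may therefore assume that $v=\sum_i\mathbf 1_{A_i}v^{(i)}$. Here $(A_i)$ is a finite $\mathscr F_0$-measurable partition, and the $v^{(i)}$ vanish on $[0,2\tau]$ and are $\mathbb F^{2\tau}$-progressive, for some $\tau\le\varepsilon$.

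Replace $(A_i)$ by a partition with the same probabilities determined by $B_{2\tau}-B_\tau$. The law of $(x,v)$ does not change, and $v$ becomes $\mathbb F^\tau$-progressive.

For a bounded deterministic function $e$, put

$$\mathcal E_t(e):=\exp\Big(\int_\tau^te\cdot dB-\frac12\int_\tau^t|e|^2ds\Big).$$

The processes $c(t)\mathcal E_t(e)$, with $c$ continuous and $|e|\le\varepsilon$, span a dense subspace of the $\mathbb F^\tau$-progressive controls on $(\tau,T]$. Indeed, a control $u$ orthogonal to all of them satisfies

$$\mathbb E\Big[\mathcal E_T(e)\int_\tau^Tc\cdot u\,dt\Big]=0 .$$

By analyticity along the lines $\mathbb Re$, this holds for every bounded $e$. The exponentials are total in $L^2$, so $\int_\tau^Tc\cdot u\,dt=0$ for every $c$, and $u=0$. We may thus assume that $v_t=\sum_{j=1}^Jc_j(t)\mathcal E_t(e_j)$ on $(\tau,T]$, with $|e_j|\le\varepsilon$.

Consider the $\varepsilon$-extension given by

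$$dw_t^j=\varepsilon J^{-1/2}\mathbf 1_{[0,\tau/2]}\,v_t^1\,dt+\mathbf 1_{(\tau,T]}\,w_t^j\,e_j\cdot dB_t,\qquad 1\le j\le J .$$

Let $v^*=(\delta,0,\dots,0)$ on $[0,\tau]$ and $v^*=v$ afterwards. All the $w_\tau^j$ equal one constant $\bar w>0$. Hence $v_t^*=\sum_jc_j(t)w_t^j/\bar w$ for $t>\tau$, and $v^*$ is seeded.

As $\delta\to0$, the quantities $\mathcal N^\tau(v^*)$ and $\mathcal D(v^*)$, computed in the extension, tend to $\mathcal N(v)$ and $\mathcal D(v)$. Proposition 3.2 applies for small $\delta$. ∎

## 4 Optimal Constants in the Monotonicity Conditions

We now consider systems of any dimension satisfying

$$|b_1|\le a_1,\qquad|b_2|\le a_2,\qquad|\sigma_1|\le s_1,\qquad|\sigma_2|\le s_2,\tag{4.1}$$

where $a_2>0$ and $a_1,s_1,s_2\ge0$. The positive result needs only the following condition.

**Condition 4.1 (Quasi-monotonicity).** There are $\lambda_v>0$, $c\in\mathbb R$ and $\ell,l_g\ge0$ with the following property. For square-integrable $(X,V)$ and $(X',V')$, put $r=\|X'-X\|_2$ and $u=\|V'-V\|_2$. Then

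$$\mathbb E\big[\Delta D_xf\cdot\Delta X+\Delta D_vf\cdot\Delta V\big]\ge2\lambda_vu^2-\ell ur+cr^2,\qquad\mathbb E\big[\Delta D_xg\cdot\Delta X\big]\ge-l_gr^2 .$$

Here $\Delta$ denotes the value at $(X',\mathcal L(X'),V')$ minus the value at $(X,\mathcal L(X),V)$.

Condition 2.1 gives this with $(c,\ell,l_g)=(2\lambda_x-L_x,L_v,L_g)$.

In the split condition [4, Condition 3.3], $f=f_0+f_1$, where $f_1$ is as in Condition 2.1. The part $f_0$ is convex in $v$ and displacement quasi-monotone with constant $\lambda_m$ for each fixed random control. Moreover, $D_xf_0$ is $l_x$-Lipschitz in $v$, and $D_vf_0$ is $l_x$-Lipschitz in $x$ and in $m$. The proof of [4, Theorem 3.5] shows that the first inequality above then holds with

$$c=2\lambda_x-\lambda_m-L_x,\qquad\ell=L_v+3l_x .$$

Let $\bar k:=2\lambda_v/s_2^2\in(0,\infty]$. On $[0,\bar k)$ define the increasing function

$$\Phi(k):=(2a_1+s_1^2)k-c+\frac{\big(\ell+2(a_2+s_1s_2)k\big)^2}{4(2\lambda_v-s_2^2k)},$$

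and set

$$T_{\rm un}:=\begin{cases}0,&l_g\ge\bar k,\\[2pt] \displaystyle\int_{l_g}^{\bar k}\frac{dk}{\Phi(k)},&l_g<\bar k\text{ and }\Phi(l_g)>0,\\[8pt] \infty,&l_g<\bar k\text{ and }\Phi(l_g)\le0.\end{cases}\tag{4.2}$$

The integral is finite because $a_2>0$.

**Theorem 4.1.** *Assume (A1), (A2), (4.1) and Condition 4.1. If $T<T_{\rm un}$, the FBSDEs (1.2) have a unique square-integrable solution. If in addition $f$ is convex in $(x,v)$ and $g$ is convex in $x$, this solution is the unique equilibrium.*

*Proof.* Define $\mathcal M:\mathcal H\to\mathcal H$ by letting $\langle\mathcal M(v),\tilde v\rangle$ be the left side of (2.1) with $m_t=\mathcal L(X_t)$. By Itô's formula, $\mathcal M(v)=b_2^\top P+\sigma_2^*Q+D_vf$, where $(P,Q)$ solves the backward equation in (1.2). The solutions of (1.2) are thus the zeros of the Lipschitz map $\mathcal M$.

Given $v,v'$, put $r_t=\|X_t'-X_t\|_2$ and $u_t=\|v_t'-v_t\|_2$. Then $r_0=0$, and

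$$(r^2)'\le G(r,u):=2a_1r^2+2a_2ru+(s_1r+s_2u)^2 .$$

Completing the square gives

$$2\lambda_vu^2-\ell ur+cr^2-kG(r,u)=(2\lambda_v-s_2^2k)\big(u-\hat\kappa(k)r\big)^2-\Phi(k)r^2,\tag{4.3}$$

where

$$\hat\kappa(k):=\frac{\ell+2(a_2+s_1s_2)k}{2(2\lambda_v-s_2^2k)} .$$

Since $T<T_{\rm un}$, there is a $C^1$ function $k:[0,T]\to[0,\bar k)$ with $k_T=l_g$ and $-\dot k\ge\Phi(k)$. We take $k$ constant if $\Phi(l_g)\le0$, and solve with equality otherwise. Therefore, for some $\delta>0$,

$$\langle\mathcal M(v')-\mathcal M(v),v'-v\rangle\ge\int_0^T\big[2\lambda_vu^2-\ell ur+cr^2-(kr^2)'\big]dt\ge\delta\int_0^T(u-\hat\kappa r)^2dt .$$

Also $(r^2)'\le Cr^2+C(u-\hat\kappa r)^2$. Grönwall's inequality then gives $\int u^2\le C\int(u-\hat\kappa r)^2$. Hence $\mathcal M$ is strongly monotone, and $v\mapsto v-\epsilon\mathcal M(v)$ is a contraction for small $\epsilon>0$. ∎

This horizon cannot be improved even under the stronger Condition 2.1. Since $\mathcal N_{\rm un}$ involves $\mathbb E|x_t|$ while (4.3) involves $\|x_t\|_2$, we need a noise under which $|x_t|$ stays deterministic.

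**Theorem 4.2.** *Fix the constants of Condition 2.1, compute $T_{\rm un}$ with $(c,\ell,l_g)=(2\lambda_x-L_x,L_v,L_g)$, and let $T>T_{\rm un}$.*

*(i) If $L_x>0$ or $L_v=0$, some game over a system satisfying (4.1) has at least two equilibria.*

*(ii) If $s_1=s_2=0$, some game over a system satisfying (4.1) has no equilibrium.*

*Proof.* Fix $0<\tau<T-T_{\rm un}$, and identify the state and control spaces with $\mathbb C$. Take the system

$$dx=a_2\mathbf 1_{[0,\tau/2]}\operatorname{Re}v\,dt\quad(t\le\tau),\qquad dx=(a_1x+a_2v)\,dt+i(s_1x+s_2v)\,dB^1\quad(t>\tau).$$

On $[0,\tau]$, fix a deterministic control leading to $x_\tau^*=1$. Afterwards use $v^*=\kappa_tx^*$, where $\kappa\ge0$ is bounded and deterministic. This control is seeded.

The noise is orthogonal to $x^*$, so $d|x^*|^2=G(1,\kappa)|x^*|^2dt$. Thus $|x^*|$ and $|v^*|$ are deterministic. It follows that

$$\mathcal N_{\rm un}^\tau(v^*)-\mathcal D(v^*)=k_\tau-C_0,$$

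where $C_0$ is the contribution of $[0,\tau]$ to $\mathcal D(v^*)$, and

$$-\dot k=kG(1,\kappa)-2\lambda_v\kappa^2+\ell\kappa-c,\qquad k_T=l_g .$$

The constant $C_0$ does not depend on $\kappa$. We choose $\kappa$ backward in time so that $k_\tau>C_0$. By (4.3), the choice $\kappa=\hat\kappa(k)$ gives $-\dot k=\Phi(k)$.

If $s_2=0$, use this choice until $k$ exceeds $C_0+|c|T$, which takes less time than $T_{\rm un}$. Then set $\kappa=0$, so that $-\dot k\ge-|c|$ on the remaining interval.

If $s_2>0$, take a large number $\kappa_0$ and use $\hat\kappa(k)$ until $k\ge\bar k-\kappa_0^{-2}$. This takes time at most $T_{\rm un}$. Then set $\kappa=\kappa_0$. On the remaining interval,

$$-\dot k\ge2a_2\kappa_0k+s_2^2\kappa_0^2(k-\bar k)-c\ge a_2\bar k\kappa_0 .$$

That interval has length at least $T-T_{\rm un}-\tau$, so $k_\tau>C_0$ for large $\kappa_0$.

Proposition 3.2(ii) now proves (i). If $s_1=s_2=0$, the pair $z^*$ is deterministic. Then $\mathcal N^\tau_{\rm ex}(v^*)=\mathcal N^\tau_{\rm un}(v^*)$, and Proposition 3.2(i) proves (ii). ∎

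**Remark 4.1.** For a non-monotone terminal cost, [4] sketches a sufficient condition for global solvability when the diffusion is constant. Theorem 4.1 gives global solvability whenever $s_2^2l_g<2\lambda_v$ and $\Phi(l_g)\le0$. This is the exact criterion in terms of (4.1) and Condition 4.1, because every triple $(c,\ell,l_g)$ arises in Theorem 4.2 with $L_x>0$.

For $l_g=0$, scalar examples with constant coefficients suffice.

**Corollary 4.3.** *Assume (A1) and (A2). Let $f$ be split as above, and let $g$ be displacement monotone. The FBSDEs (1.2) are uniquely solvable for every $T$ if*

$$2\lambda_x-\lambda_m\ge L_x+\frac{(L_v+3l_x)^2}{8\lambda_v}.\tag{4.4}$$

*Conversely, suppose that (4.4) fails, that $\lambda_m\ge0$, and that $l_x=0$ or $l_x^2<4\lambda_x\lambda_v$. Then there are a horizon $T$ and a convex scalar game with these constants, with $g=0$ and $dX=v\,dt+\sigma_0\,dB$, which has no equilibrium if $\mathbb E\xi\ne0$ and infinitely many if $\mathbb E\xi=0$.*

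The corresponding denominator in [4] is $4\lambda_v$. Taking $f_0=0$ shows that the optimal constant in (1.3) is $1/16$. For $\lambda_m\ge0$, the restriction on $l_x$ holds automatically near equality in (4.4).

*Proof.* Inequality (4.4) says that $\Phi(0)\le0$, so the first assertion follows from Theorem 4.1.

For the converse, put $\kappa=\ell/(4\lambda_v)$ and $\bar m=\int y\,m(dy)$, and take

$$f_1=\lambda_xx^2+\lambda_vv^2+\frac N2(v-\kappa x)^2-(L_xx+L_vv)\bar m,\qquad f_0=-l_xxv-(\lambda_mx+l_xv)\bar m .$$

These functions have the required constants. Their sum is jointly convex, and remains so after subtracting a small multiple of $v^2$.

Set $R=2\lambda_v+N$, $A=N\kappa+L_v+2l_x$ and $A'=N\kappa+l_x$. By (1.2), the means $(\bar x,\bar p)$ of $(X,P)$ solve

$$\dot{\bar x}=\frac{A\bar x-\bar p}{R},\qquad-\dot{\bar p}=\hat c\,\bar x+\frac{A'}R\bar p,\qquad\bar p_T=0,$$

where $\hat c:=c+N\kappa^2-AA'/R$. Conversely, each solution with $\bar x_0=\mathbb E\xi$ yields an equilibrium. Indeed, the mean of the best response to $\bar m=\bar x$ solves the optimality system of a strictly convex deterministic problem, as does $\bar x$.

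As $N\to\infty$, we have $\hat c\to c-\ell^2/(8\lambda_v)<0$. Fix $N$ with $\hat c<0$. For $\bar x_T\neq0$, the ratio $k=-\bar p/\bar x$ solves

$$-\dot k=-\hat c+\frac{(A+A')k+k^2}{R},\qquad k_T=0,$$

and explodes after a finite backward time. Choose $T$ equal to that time. Then all solutions with $\bar p_T=0$, which form a line, have $\bar x_0=0$. ∎

## 5 The Case for Controlled Diffusion

### 5.1 Existence beyond uniqueness

We specialize to $a_1=s_1=0$, $a_2,s_2>0$, $\lambda_x=L_x=L_v=0$ and $L_g>0$. The interaction then occurs only through the terminal cost. Put $\gamma:=s_2^2L_g/(2\lambda_v)$. Formula (4.2) becomes

$$T_{\rm un}=\frac{s_2^2}{a_2^2}\Big(\frac1\gamma-1+\log\gamma\Big)\quad(\gamma<1),\qquad T_{\rm un}=0\quad(\gamma\ge1).$$

**Theorem 5.1.** *In this class, define*

$$T_{\rm ex}:=\frac{s_2^2}{a_2^2}\,\max_{\theta>0}\Big[\frac{2\theta}{\gamma(1+\theta^2)}-\log(1+\theta^2)\Big].$$

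*If $T<T_{\rm ex}$, every game has an equilibrium. If $T>T_{\rm ex}$, some game with $n=2$ and $d=1$ has none. Moreover,*

$$T_{\rm un}<T_{\rm ex}<T_{\rm lq}:=\frac{s_2^2}{a_2^2\,\gamma},$$

*and every game in the class with $g(x,m)=g_0(x)+x\cdot M\bar m$, for a matrix $M$, has a unique equilibrium when $T<T_{\rm lq}$.*

*Proof.* Rescaling time, the control and the costs, we may assume that $a_2=s_2=2\lambda_v=1$ and $L_g=\gamma$. The maximum is attained at the unique $\theta\in(0,1)$ with $\gamma\theta(1+\theta^2)=1-\theta^2$. The function $\gamma\mapsto T_{\rm ex}(\gamma)$ is continuous and strictly decreasing.

Put $k_*:=(1-\theta^2)/2$, and solve backward

$$-\dot k=\frac{k^2}{1-k},\qquad k_T=\frac{\gamma\theta}2=\frac{k_*}{1+\theta^2}.$$

The solution reaches $k_*$ after the time

$$\int_{k_T}^{k_*}\frac{1-k}{k^2}\,dk=\frac{\theta^2}{k_*}-\log(1+\theta^2)=T_{\rm ex}.$$

Until then, $j:=(1/k-1/k_*)^{-1}$ is positive, and

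$$-\dot j=\frac{j^2}{1-k},\qquad j_T=\frac\gamma2\Big(\theta+\frac1\theta\Big).$$

*Existence.* Let $T<T_{\rm ex}$. For a solution of (1.4), write $\mu=|\mathbb Ex|$, $V=\mathbb E|x-\mathbb Ex|^2$, $\bar u=|\mathbb Ev|$ and $\tilde u=\|v-\mathbb Ev\|_2$. Then

$$(\mu^2)'\le2\mu\bar u,\qquad V'\le2\sqrt V\,\tilde u+\bar u^2+\tilde u^2 .$$

Consequently

$$(kV+j\mu^2)'\le\bar u^2+\tilde u^2-(1-k)\Big[\Big(\tilde u-\frac{k\sqrt V}{1-k}\Big)^2+\Big(\bar u-\frac{j\mu}{1-k}\Big)^2\Big].$$

Integration gives

$$\gamma\|x_T\|_2\,\mu_T\le\frac\gamma2\Big(\theta\|x_T\|_2^2+\frac{\mu_T^2}\theta\Big)=k_TV_T+j_T\mu_T^2\le\|v\|^2 .$$

The same inequality holds with a slightly larger $\gamma$. Hence $\mathcal G_{\rm ex}<1$, and Theorem 3.1 applies.

*Non-existence.* First let $T=T_{\rm ex}$, so that $k_0=k_*$. Take $dx=v\,dt+v\,dB^1$ with

$$v=\frac k{1-k}\Big(x+\frac1{k_*}\Big).\tag{5.1}$$

The process $x+1/k_*$ solves a homogeneous linear equation. Its mean is $1/k$, and its second moment is $(1-k)/(k^2(1-k_*))$. It follows that

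$$\mathbb Ex_T=\frac{\theta^2}{k_*},\qquad\|x_T\|_2=\frac\theta{k_*},\qquad\|v\|^2=\frac{\mathbb Ex_T}{1-k_*}=\gamma\|x_T\|_2\,\mathbb Ex_T .$$

Now let $T>T_{\rm ex}(\gamma)$. Choose $\gamma'<\gamma$ with $\tau:=T-T_{\rm ex}(\gamma')>0$. Keep $x$ at zero until $\tau$, and then run (5.1) with the parameter $\gamma'$. The ratio $\mathcal N_{\rm ex}/\mathcal D$ equals $\gamma/\gamma'>1$.

Add the coordinate $dw=\mathbf 1_{[0,\tau/2]}v\,dt$, steer it deterministically to $w_\tau=\delta$, and write $1/k_*$ in (5.1) as $w/(\delta k_*)$. The system satisfies (4.1), and the control is seeded. For small $\delta$, Proposition 3.2(i) applies.

*Comparison.* The definition gives $0<T_{\rm ex}<1/\gamma$. For $\gamma<1$, the choice $\theta=1$ gives $T_{\rm ex}\ge1/\gamma-\log2>T_{\rm un}$.

If $g=g_0+x\cdot M\bar m$, then $|M|\le\gamma$ and

$$\langle\mathcal M(v')-\mathcal M(v),v'-v\rangle\ge\|v'-v\|^2-\gamma\,|\mathbb E(X'_T-X_T)|^2\ge(1-\gamma T)\|v'-v\|^2 .$$

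For $T<1/\gamma$, the proof ends as in Theorem 4.1. ∎

### 5.2 Two equilibria on every horizon

The Lipschitz constants of the games in Theorem 4.2 may depend on $T$. The next example is a single game.

Let $\operatorname{clip}_\alpha(x)$ be the projection of $x$ on $[-\alpha,\alpha]$, and put

$$\mathsf d(m):=\inf_{s\ge0}W_2\big(m,N(0,s^2)\big).$$

The function $\mathsf d$ is $1$-Lipschitz and is homogeneous of degree one under dilations. Let $\mathsf d_1$ be its value at the law of $U-\operatorname{clip}_1(U/2)$, where $U$ is standard normal. An increasing nonlinear image of $U$ is not Gaussian, so $\mathsf d_1>0$.

**Proposition 5.2.** *The scalar game*

$$dX=(1+v)\,dB^1,\quad X_0=0,\qquad f=\tfrac12v^2,\qquad g(x,m)=\int_0^x\operatorname{clip}_{\mathsf d(m)/\mathsf d_1}(y)\,dy$$

*satisfies (A1), (A2) and Condition 2.1 with constants independent of $T$. It has at least two equilibria for every $T>0$.*

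*Proof.* We have $0\le g\le x^2/2$. The derivative $D_xg$ is nondecreasing and $1$-Lipschitz in $x$, and it is $1/\mathsf d_1$-Lipschitz in $m$.

For $\alpha\ge0$, put

$$P_t:=\mathbb E\big[\operatorname{clip}_\alpha(B_T^1/2)\,\big|\,\mathscr F_t\big]=\int_0^tQ_s\,dB^1_s,\qquad v:=-Q,\qquad X:=B^1-P .$$

Here $P_0=0$ by symmetry. Considering separately $|B^1_T|\le2\alpha$ and $|B^1_T|>2\alpha$, we find $P_T=\operatorname{clip}_\alpha(X_T)$. Thus (1.2) holds as soon as $\mathsf d(\mathcal L(X_T))=\alpha\mathsf d_1$. This is true for $\alpha=0$, and by scaling it is true for $\alpha=\sqrt T$. ∎

**Remark 5.1.** Theorem 3.2 of [4] gives unique solvability when the convexity constant in $v$ exceeds a number $c(L,T)$. The value given in its proof tends to zero with $T$. Proposition 5.2 shows that no valid choice of $c(L,T)$ has this property for every $L$. Short-time ill-posedness is classical for general FBSDEs whose diffusion depends on $Q$ [14]. Here it occurs although each agent solves a strongly convex problem.

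For dynamics independent of the distribution, Remark 3.1 preserves short-time existence. By Theorems 4.1 and 4.2, the exact additional hypothesis for short-time uniqueness, in terms of (4.1) and Condition 4.1, is $s_2^2l_g<2\lambda_v$. The global results of [4] under monotonicity are not affected by this example.
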